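# Eigenvalues of the Expectation of a Low-Rank Random Matrix and Factors of a High-Dimensional Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ i.i.d. random $(p,p)$ matrices of bounded rank and bounded norm, whose bilinear forms have second moments $O(1/np)$. The number $n$ may be as small as a multiple of $p$. No independence is assumed between the entries of a matrix. When the expected sum has bounded rank and norm, a non-backtracking matrix consistently estimates all its eigenvalues beyond a radius fixed by the second moments and by the norms of short products.

We also study the sample generalized canonical correlation analysis of a fixed number of sets, with dimensions proportional to $n$ and a bounded number of correlated directions. Its outlying eigenvalues have the same limits for every joint law whose standardized sets have concentrated norms and marginals with bounded moments of some order greater than four.

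**Key Words and Phrases:** Canonical correlation analysis, Random matrices, Non-backtracking matrix

**AMS Subject Classifications. Primary:** 60B20; **Secondary:** 62H20.

## 1 Introduction

Consider a random vector $Z$ whose $p$ components are divided into $q$ sets. The factors of its generalized canonical correlation analysis (gCCA; Carroll, 1968) are eigenvectors of a matrix defined by expectations. Monnez (2008) estimates them from $n$ observations. He uses a process of the type that Krasulina (1970) introduced to find the largest eigenvalue of the expectation of a random matrix. His theorem asks little of the law of $Z$, essentially fourth order moments, but it keeps $p$ fixed.

We study the same two estimation problems when $n$ may be only of the order of $p$. We do not analyse the process of Monnez itself. There are three main results.

- Theorem 1 controls a corrected sum of i.i.d. matrices of bounded rank and norm. It assumes a second moment condition on their bilinear forms and a bound on their short products.
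- Theorem 7 deduces consistent estimators of the large eigenvalues of the expected sum, when that sum has bounded rank. It also gives estimators correlated with the eigenvectors of isolated eigenvalues.
- Theorem 10 locates the outlying eigenvalues of the ordinary sample gCCA, with estimated mean and metric. It assumes $4+\eta$ moments, concentrated norms and correlations of bounded rank. For sets of equal size it also gives the limiting inner product of an isolated factor with its estimate.

Results like Theorem 7 were proved model by model, following Krzakala et al. (2013). Bordenave, Lelarge and Massoulié (2018) treat block models, Stephan and Massoulié (2022) weighted graphs, and Stephan and Zhu (2022) hypergraphs. The general theory of Brailovskaya and van Handel (2024) gives sharp results when the norms of the summands are small, by powers of $\log p$. Here these norms may be of order one, and the summands may be sparse, dense or a mixture of the two.

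For $q=2$, the outlying eigenvalues of Theorem 10 were found by Bao, Hu, Pan and Zhou (2019) for Gaussian data. Ma and Yang (2023) treat models built from independent components, and Bykhovskaya and Gorin (2023) study the factors. Du, Hu and Lepsveridze (2026) give optimal spectral methods in Gaussian models with two sets. For $q$ independent sets, Bao, Hu, Xu and Zhang (2022) obtain the limiting spectral distribution. We assume no independence within or between the sets.

The proof uses the method of moments. The idea of excluding tangles comes from Friedman (2008) and Bordenave (2020). The idea of bounding a sum by a product of operator norms comes from Mingo and Speicher (2012).

Section 2 describes gCCA, Section 3 treats general random matrices, and Section 4 returns to the factors. We write $A'$ for the transpose, $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\mathrm{spr}$ for the spectral radius. The Hilbert-Schmidt inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The letters $x,y$ denote deterministic unit vectors. All laws may depend on $p$, and $p\to\infty$. The abbreviation *w.h.p.* means with probability tending to one.

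## 2 Generalized canonical correlation analysis of a large random vector

Let $Z=(Z^1,\dots,Z^q)$, with $q\ge2$ fixed, $Z^k\in\mathbb R^{m_k}$ and $\sum m_k=p$. Denote by $\Sigma$ the covariance matrix of $Z$ and by $\Sigma^k$ that of $Z^k$, supposed invertible. Let $M$ be the block diagonal matrix of the $(\Sigma^k)^{-1}$.

The general factors $\theta_l$ are the eigenvectors of $M\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ in $[0,q]$ (Monnez, 2008, Theorem 1). We normalize them by $\theta_l'M^{-1}\theta_l=1$. Replacing covariances by sample covariances defines $\hat M$, $\hat\lambda_l$ and $\hat\theta_l$.

Put
$$X=(X^1,\dots,X^q)=M^{1/2}(Z-E[Z]),\qquad \Delta=E[XX']-I .$$
The diagonal blocks of $\Delta$ vanish. Its eigenvalues are the $\lambda_l-1$, and its eigenvectors are the $M^{1/2}\theta_l$. Moreover $\Delta$ is the expectation of the matrix with blocks $1_{k\ne l}X^k(X^l)'$, which has rank at most $q$. This leads to the problem of the next section.

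## 3 Approximation of the expectation of a random matrix

### 3.1 Theorem

Let $A_1,\dots,A_n$ be independent copies of a real random $(p,p)$ matrix $A$, not necessarily symmetric. Define a matrix $B$, a linear map $T$ on matrices, and a rational function $H$ by
$$B=nE[A],\qquad T(Y)=nE[AYA'],$$
$$H(t)=I+tB-\sum_{i=1}^n tA_i(I+tA_i)^{-1}.$$

Suppose, for constants $\kappa\ge1$ and $\rho>0$:

(H1) *$p/\kappa\le n\le p^\kappa$, $\|B\|\le\kappa$, and almost surely $\operatorname{rank}A\le\kappa$ and $\|A\|\le\kappa$.*

(H2) *$nE[(x'Ay)^2]\le\kappa/p$ for all $x,y$.*

(H3) *$\limsup\operatorname{spr}(T)\le\rho^2$.*

(H4) *There are a fixed integer $b_0$ and $\varepsilon_0>0$ with the following property. The expected number of sequences $i_1,\dots,i_{b_0}$, with distinct consecutive terms, such that $\|A_{i_1}\cdots A_{i_{b_0}}\|>\rho^{b_0}$ is $O(p^{-\varepsilon_0})$.*

H4 holds with $b_0=1$ if $\|A\|\le\rho$. For the data of Theorem 10 it holds for every $\rho>0$.

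**Theorem 1** *Assume H1–H4 and let $\rho'>\rho$. There are constants $c',C'>0$ and an event $\Omega$, of probability at least $1-C'p^{-c'}$, on which $G(t)=H(t)^{-1}$ has no pole in the disc $|t|\le1/\rho'$. For all $x,y$, with suprema taken over this disc,*
$$E\big[1_\Omega\sup|x'(G(t)-I)y|\big]\le C'p^{-c'},\qquad E\big[1_\Omega\sup|G(t)y|\big]\le C' .$$

The proof occupies paragraphs 3.2 to 3.6. Increasing $\rho$ slightly, we may suppose that the inequality in H3 is strict.

Until paragraph 3.6, all lengths are at most $K\log p$, where $K$ is a constant. The positive constants $C,c,\delta$ depend only on the hypotheses. The constants $C',c'$ may also depend on $K$ and on the other parameters chosen. We always take $p$ large.

### 3.2 Principle of the proof

Put $A_0=-B$. A word $\gamma=i_1\dots i_k$ on $\{0,\dots,n\}$ is *admissible* if two consecutive letters are never equal, unless both are $0$. Write $A_\gamma=A_{i_1}\cdots A_{i_k}$. Let $G_k$ be the sum of the $A_\gamma$ over admissible words of length $k$. Let $G_k^{ij}$ be the part of this sum with first letter $i$ and last letter $j$.

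Let $\mathbf a$ be the block row $(A_0,\dots,A_n)$ and $\mathbf 1$ the block column of $n+1$ identity matrices. Put
$$\mathbf d=\mathrm{diag}(0,A_1,\dots,A_n),\qquad \mathcal N=\mathbf 1\mathbf a-\mathbf d .$$
Then $G_{k+1}=\mathbf a\mathcal N^k\mathbf 1$ and $H(t)=I-t\mathbf a(I+t\mathbf d)^{-1}\mathbf 1$. The Woodbury and Sylvester identities give, for small $t$,
$$G(t)=I+t\mathbf a(I-t\mathcal N)^{-1}\mathbf 1=I+\sum_{k\ge1}t^kG_k,\tag{1}$$
$$\det(I-t\mathcal N)=\det(I+t\mathbf d)\det H(t).\tag{2}$$

We bound $G_k$ by grouping words according to their repetitions.

A *pattern* $w$ is a finite family of nonempty words on an abstract alphabet, with distinct consecutive letters. The letters are called *sites*, and an occurrence of a site is a *visit*. A site with only one visit is *single*. Each word has two *ends*, each carrying a unit vector. Every visit thus has two neighbours, which are sites or ends.

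A *labelling* gives each site a label in $\{0\}\cup\mathcal I$, where $\mathcal I\subset\{1,\dots,n\}$ omits at most $K\log p$ indices. Nonzero labels must be distinct, and only single sites may receive $0$. Put
$$X_w=\sum_{\text{labellings}}\ \prod_{\gamma\in w}x_\gamma'A_\gamma y_\gamma .$$
With $\mathcal I=\{1,\dots,n\}$, the number $x'G_ky$ is the sum of the $X_w$ over one-word patterns of length $k$, taken up to renaming of the sites.

A visit with two equal neighbours is a *U-turn*. A site is *regular* if it is not adjacent to an end and one of the following holds:

- all its visits have the same unordered pair of neighbours;
- it has exactly two visits, both U-turns.

Other sites are *irregular*. A regular site whose visits are U-turns is *turning*. A *chain* is a connected component of the set of regular sites, and a *strand* is a maximal subword inside a chain. Denote by $\nu(w)$ the number of irregular sites plus the number of chains.

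**Lemma 2** *A chain is a path with at most one turning site. If it has none, each strand runs from one extremity to the other. Otherwise each strand runs from an extremity to the turning site and back.*

**Proof.** A regular site that is not turning has two distinct neighbours and always leads from one to the other. A strand enters from an irregular site. It therefore meets distinct sites until it leaves the chain or reaches a turning site. In the second case it retraces its steps.

The sites met have no other neighbours, except that a turning site with two visits may have a second one. The second visit then lies on another strand of the same form, which covers the rest of the chain. ■

The *pivot* of a chain is its turning site or, if there is none, one of its extremities. Removing the pivot leaves at most two paths, called *arms*. A chain is *thick* if its pivot is not single, and *thin* otherwise. Lemma 2 gives three facts.

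(F1) A thick chain has two strands which together run at least twice through each arm.

(F2) The irregular sites adjacent to a thick chain are not single. Indeed each is adjacent to the chain at least twice, whereas an irregular single site is adjacent to an end.

(F3) A thin chain has one strand. It is either a string of single sites, or an arm followed to a single site and back.

We shall show that each irregular site and each chain gains a power of $p$. This disposes of patterns with large $\nu$. Among the other patterns, the only difficulty comes from short cycles followed many times, and we shall condition on these.

### 3.3 Moments of products

Expanding in singular vectors, H2 gives, for deterministic matrices $P,Q,W$,
$$nE\|PAQ\|_F^2\le\frac\kappa p\|P\|_F^2\|Q\|_F^2,\qquad nE\langle A,W\rangle^2\le\frac\kappa p\operatorname{rank}(W)\|W\|_F^2.\tag{3}$$
In particular $nE|Ay|^2$ and $nE|A'y|^2$ are at most $\kappa$. Also $nE\|A\|_F^2\le\kappa p$ and $n^2E\langle A_1,A_2\rangle^2\le\kappa^3$.

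**Lemma 3** *Let $j\ge2$. Take $\vartheta=\max(\kappa,\rho)$; if $j\le\delta\log p$, one may instead take $\vartheta=\rho$. Let each of $P,P_1,\dots,P_j$ be $A_1\cdots A_m$ or $A_m\cdots A_1$. Let $\pi$ be the larger of the norms of these two products.*

*(a) $n^mE[(|Py|^2+|P'y|^2)\pi^{j-2}]\le C^j\vartheta^{jm}$.*

*(b) $\|n^mE[P_1\otimes\dots\otimes P_j]\|_F\le C^j\vartheta^{jm}$.*

*(c) Split the $2j$ indices of $nE[A^{\otimes j}]$ into two groups, so as to obtain an operator $\Phi$. The type of a factor $A$ is the number of its indices in the first group. Then $\|\Phi\|\le C^jp^{-1/8}$ in each of the following cases:*

- *$j\ge3$ and two factors have different types;*
- *$j=2$ and exactly one factor has type $1$.*

**Proof.** (a) As an operator on Hilbert-Schmidt matrices, $T$ satisfies $\|T\|_F^2=n^2E\langle A_1,A_2\rangle^2\le C$. A strictly triangular matrix $U$ satisfies $\|U^a\|\le\|U\|_F^a/\sqrt{a!}$, by the Cauchy-Schwarz inequality applied row by row. Taking absolute values in a Schur form of $T$, we get
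$$\|T^m\|\le\sum_a\binom ma\operatorname{spr}(T)^{m-a}\frac{C^a}{\sqrt{a!}}\le C\rho^{2m}.$$
By H2, $\|T(yy')\|\le\kappa/p$. Hence
$$n^mE|Py|^2=\langle I,T^m(yy')\rangle\le\sqrt p\,\|T^{m-1}\|\,\frac{\kappa}{\sqrt p}\le C\rho^{2m},\tag{4}$$
and the same holds for $P'$. This proves (a) for $\vartheta=\max(\kappa,\rho)$.

For $\vartheta=\rho$, cut $1,\dots,m$ into blocks of length $b_0$ and a remainder. Call a block bad if its product in either direction has norm greater than $\rho^{b_0}$. By H4, the probability of this is at most $Cn^{-b_0}p^{-\varepsilon_0}$.

If exactly $a$ given blocks are bad, then $\pi\le C^{a+1}\rho^m$. Apply (4) to the stretches between these blocks, and sum over the possible sets of bad blocks. The result is at most $C^j\rho^{jm}(1+C^jp^{-\varepsilon_0})^m$. The last factor is bounded when $\delta$ is small.

(b) Integrating the first matrix by H2 and using (a), we get $n^mE|x'Py|^j\le C^jp^{-1}\vartheta^{jm}$. Summing (a) over a basis gives $n^mE\|P\|^j\le C^jp\,\vartheta^{jm}$.

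By Hölder's inequality, the squared norm in (b) is at most $n^{2m}E|\langle P,\tilde P\rangle|^j$, where $\tilde P$ is an independent copy of $P$. Expand $\tilde P$ in at most $\kappa$ singular terms and use the two bounds in turn.

(c) If $j=2$, one index is alone in its group. Contracting it with $x$ leaves a tensor whose squared norm is, up to transpositions, $n^2E[(x'A_1A_2'x)\langle A_1,A_2\rangle]$. By the Cauchy-Schwarz inequality and (3), this is at most $Cp^{-1/2}$.

If $j\ge3$, then $\|\Phi\|^4\le\operatorname{Trace}((\Phi\Phi')^2)=n^4E[f_1\cdots f_j]$. A factor of type $1$ gives
$$f=\operatorname{Trace}(A_1A_2'A_3A_4')\quad\text{or}\quad f=\operatorname{Trace}(A_1'A_2A_3'A_4).$$
The other two types give
$$f=\langle A_1,A_2\rangle\langle A_3,A_4\rangle\quad\text{and}\quad f=\langle A_2,A_3\rangle\langle A_4,A_1\rangle .$$
In all cases $|f|\le C$, and $n^4E[f^2]\le C$ by (3).

By symmetry we may suppose that $f_1=\langle A_1,A_2\rangle\langle A_3,A_4\rangle$ and that $f_2$ has another type. Then $|f_2|\le C(\|A_2'A_3\|+\|A_2A_3'\|)$. Integrating $A_1$ and $A_4$ first,
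$$n^4E[f_1^2f_2^2]\le Cp^{-2}\,n^2E\big[\|A_2'A_3\|^2+\|A_2A_3'\|^2\big]\le C/p .$$
The Cauchy-Schwarz inequality, applied to $f_1f_2$ and $f_3$, gives $\|\Phi\|^4\le C^jp^{-1/2}$. ■

### 3.4 Second moment of a pattern

**Proposition 4** *Let $w$ have $R$ words, total length $k$, and at most $J$ visits to each site.*

*(a) $(EX_w^2)^{1/2}\le C^kp^{-c\nu(w)}$.*

*(b) Fix $C_*\ge1$, on which $C$ and $\delta$ may depend. If $J\le\delta\log p$, then*
$$C_*^R\,(E|X_w|^2)^{1/2}\le(2k)^CC^J\rho^k .$$
*This remains true if the left vector of one word is omitted, so that $X_w$ is a vector.*

**Proof.** *Step 1: expansion.* Two labellings determine a partial matching between two copies of $w$, which pairs the sites with equal nonzero labels. Identifying matched sites gives a pattern $\bar w$ of length $2k$.

Suppose that $\bar w$ has $u$ single sites and $v$ other sites. The matching contributes $\beta V$ to $EX_w^2$. Here
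$$V=n^vE\prod_{\gamma\in\bar w}x_\gamma'A_\gamma y_\gamma,$$
with $B$ placed at the single sites and independent copies of $A$ at the others. With $n'=|\mathcal I|$ and falling factorials $(n')_v$,
$$\beta=\sum_{a=0}^u\binom ua(-1)^{u-a}\frac{(n')_{v+a}}{n^{v+a}}=\frac{(n')_v}{n^v}\,\frac{d^u}{dz^u}\Big[e^{-z}(1+z/n)^{n'-v}\Big]_{z=0}.$$
The function in brackets is bounded on the circle $|z|=\sqrt n$. Cauchy's estimate gives $|\beta|\le C(Ck)^up^{-u/2}$.

In $\bar w$, let $h$ be the number of irregular sites that are not single, and $g$ the number of thick chains. Put $\sigma=h+g+u$. Let $s$ be the number of visits to irregular sites. There are at most $s$ strands, and $s\le\min(2k,2J\sigma)$. By F3, $\sigma\ge\nu(\bar w)$.

Moreover $\nu(\bar w)\ge\nu(w)$. Indeed, a site that is irregular in $w$ remains so in $\bar w$. A chain of $\bar w$ meets at most one chain of the first copy, because all its strands contain its pivot.

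By Lemma 2, each irregular site or chain of $\bar w$ accounts for at most one identification of an interval of the first copy with an interval of the second, in the same or in the reverse order. Hence at most $(3k^3)^\sigma$ matchings have a given $\sigma$.

Below we take $\vartheta=\max(\kappa,\rho)$ for (a), and $\vartheta=\rho$ for (b).

*Step 2: gain from irregular sites.* The number $V$ is the complete contraction of a network of tensors. Its nodes are:

- the end vectors;
- the single sites;
- the other irregular sites and pivots;
- the arms that are run through at least twice.

No node is linked to itself. Order the nodes, and view each tensor as an operator from its links with earlier nodes to its links with later ones. Then $V$ is the composition of these operators, each tensored with an identity. So $|V|$ is at most the product of their operator norms.

Each of these norms is at most the Hilbert-Schmidt norm. The latter is at most $\kappa\sqrt p$ for a single site, and Lemma 3(b) bounds it for the other sites and the arms.

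Consider an irregular site with $j\ge2$ visits. It has two visits with different pairs of neighbours, and distinct neighbours belong to distinct nodes.

- If $j\ge3$, choose a neighbour with different multiplicities in the two pairs.
- If $j=2$, the visits are not both U-turns, so we can choose a neighbour with odd total multiplicity.

Lemma 3(c) applies when this neighbour precedes the site and the other members of the two pairs follow it. In a uniformly random order this has probability at least $1/20$. Some order therefore does this for at least $h/20$ sites, and
$$|\beta V|\le C^s(Ck)^u\vartheta^{2k}p^{-h/160}.\tag5$$

*Step 3: gain from chains and single sites.* Condition on the matrices at the $h$ irregular sites that are not single. Expand each of their visits in singular vectors. There are at most $\kappa^s$ terms, and in each term the expectation factorizes over the chains.

By F3 and (4), a thin chain gives a matrix of norm at most $\vartheta^{\text{length}}$ times a constant per single site.

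By F2, each strand of a thick chain stands between two unit vectors. Choose two strands as in F1, and bound the others by norms. Integrate the pivot using
$$nE\,|x'P_1AP_2y|\,|\tilde x'P_3AP_4\tilde y|\le\frac\kappa p\,|P_1'x|\,|P_2y|\,|P_3'\tilde x|\,|P_4\tilde y| ,$$
where each $P_i$ is the identity or a product along an arm. Each arm occurs at least twice on the right, so Lemma 3(a) applies to it. The chain thus gives at most $p^{-1}\vartheta^{\text{length}}$ times a constant per strand, where the length counts all visits.

Finally, a conditioned site with $j\ge2$ visits costs $nE\|A\|^j\le C^jp$. Thus
$$|\beta V|\le C^s(Ck)^u\vartheta^{2k}p^{\,h-g-u/2}.\tag6$$
A geometric mean of (5) and (6), with a small weight on (6), gives
$$|\beta V|\le C^s(Ck)^\sigma\vartheta^{2k}p^{-c\sigma}.\tag7$$
Summing over the matchings, with $s\le2k$ and $\sigma\ge\nu(w)$, proves (a).

*Step 4: an open end.* It suffices to prove (b) when $X_w$ is a vector. Summing over a basis multiplies (7) by $p$. We show that also
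$$|\beta V|\le C^{s+J}(Ck)^u\rho^{2k}.\tag8$$

The two open ends are now joined by the matrix $Y=I$. As long as the first sites of the two open words are matched with each other and have no other visit, integrate this site and remove it. This replaces $Y$ by $nE[A'YA]$. After $m$ such steps, $\|Y\|\le C\rho^{2m}$ by (4). In the remaining pattern, $s$ has increased by at most $4J$.

If the word is exhausted, or if the two new first sites are distinct, absorb $Y$ in an adjacent node. Otherwise the common first site has another visit in each copy. Its tensor $nE[A'YA\otimes A^{\otimes j}]$, with $j\ge2$, has squared Hilbert-Schmidt norm at most
$$C^j\|Y\|^2\,n^2E\langle A_1,A_2\rangle^2\le C^j\|Y\|^2 .$$
The product of the Hilbert-Schmidt norms gives (8).

Each word begins at an irregular site, so $R\le J\sigma$. Therefore
$$C_*^{2R}E|X_w|^2\le\rho^{2k}\sum_{\sigma\ge1}(k^4C^J)^\sigma\min(1,p^{1-c\sigma}).$$
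For small $\delta$ we have $k^4C^J\le p^{c/4}$. The terms with $\sigma>2/c$ then have a bounded sum, and (b) follows. ■

### 3.5 Summation over patterns

In the next lemma, words have nonzero letters and distinct consecutive letters. A word is *cyclic* if it has a repeated letter. It is *tangled* if it contains a subword $a\,a_1\dots a_u\,\tilde a$ such that the $a_i$ are distinct, $a$ and $\tilde a$ are among them, and $(a,\tilde a)\ne(a_u,a_1)$.

**Lemma 5** *Fix an integer $b$ and $\eta>0$.*

*(a) With probability at least $1-C'/p$, every tangled word of length $b$ satisfies $\|A_\gamma\|\le\eta\rho^b$.*

*(b) A word that is not tangled consists of a string of distinct letters, then a periodic continuation, then a string of distinct letters. The last two parts may be empty.*

*(c) Let $\gamma$ be cyclic of length $b$. Condition on the matrices of any subset of its letters, and let $v$ be the number of remaining distinct letters. Then $n^vE\|A_\gamma\|^2\le C'$.*

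**Proof.** (a) If $\|A_\gamma\|>\eta\rho^b$, the product along each subword has norm greater than some $c'>0$. We bound the expected number of choices of $a_1,\dots,a_u$ with this property, using Markov's inequality and (3). Note that $u\ge3$.

The choice of $a_2$ contributes $C'p$. Each of $a_3,\dots,a_{u-1}$ follows a chosen letter and contributes $C'$.

If $a\ne a_u$, next choose $a_1$ and then $a_u$. Otherwise $\tilde a\ne a_1$, and we choose them in the other order. Each of these two letters stands between two chosen letters and contributes $C'/p$. The total is $C'/p$.

(b) Suppose that the first repetition is at distance $m$, and extend the period $m$ as far as possible. Suppose that the suffix beginning with the last $m$ periodic letters has a repetition. Take the part of this suffix up to its first repetition, together with the letter just before it. This subword has the form in the definition of a tangle, because the case $(a,\tilde a)=(a_u,a_1)$ would extend the period.

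(c) Start from a conditioned letter if there is one. Otherwise start from a shortest subword $a\,a_1\dots a_m\,a$, for which (3) gives
$$n^{m+1}E\|A_aA_{a_1}\cdots A_{a_m}A_a\|_F^2\le\frac{C'}p\,nE\|A\|_F^4\le C'.$$
Extend the subword one letter at a time. A letter already present or conditioned multiplies the squared norm by at most $\kappa^2$. A new letter multiplies the weighted expectation by at most $\kappa$, by (3). ■

**Proposition 6** *Fix $K$ and $\rho_1>\rho$. There is an event $\Omega_0$, of probability at least $1-C'p^{-c'}$, such that for $k\le K\log p$ and all $i,j,x,y$,*
$$E[1_{\Omega_0}|G_ky|]\le C'\rho_1^k,\qquad E[1_{\Omega_0}|x'G_k^{ij}y|]\le C'\rho_1^k .$$
*Moreover $E|x'G_ky|\le p^{-c}\rho^k$ for $k\le\delta\log p$.*

**Proof.** The *skeleton* of a one-word pattern is the list of its irregular sites and chains, with the length and the turning site of each chain. At most $(3k^2)^\nu$ skeletons have a given $\nu$. On a given skeleton, at most $2\nu$ sites can follow or precede a given site. So a skeleton carries at most $(2\nu)^k$ patterns.

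By Proposition 4(a), the patterns with a given $\nu$ contribute to $E|x'G_ky|$ at most
$$(3k^2)^\nu(2\nu C)^kp^{-c\nu}.\tag9$$
Since $2\nu\le2^\nu$, summing over $\nu\ge1$ proves the last assertion.

*Patterns with large $\nu$.* For $G_ky$, multiply (9) by $p$.

For $G_k^{ij}$, a prescribed label $0$ can be absorbed in the end vector, so we need only consider prescribed nonzero labels. Condition on the corresponding matrices, expand them in singular vectors and delete their visits. This costs $C^k$ and lowers $\nu$ by at most $2$.

In both cases we can therefore fix $\nu_0$, depending on $K$, such that the patterns with $\nu>\nu_0$ contribute at most $C'\rho^k$.

*Patterns with $\nu\le\nu_0$.* Let $b$ be a large constant, to be chosen, and put $\eta=(2\nu_0)^{-b}$. Let $\Omega_0$ be the event that the conclusion of Lemma 5(a) holds and that none of the sequences counted in H4 exists. On $\Omega_0$, every admissible word of length $m$ with nonzero letters satisfies $\|A_\gamma\|\le C_1\rho^m$, where $C_1$ depends only on the hypotheses.

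Fix a pattern $w$, and cut it into *blocks* of length $b$ and a remainder. Let $\omega$ be the number of tangled blocks. A cyclic block contains an irregular or a turning site. Hence at most $D=b\nu_0(2\nu_0)^b$ different cyclic words occur as blocks. Call such a word *repeated* if it occurs at least twice as a block.

Let $S$ consist of the sites of the repeated words and the sites with prescribed labels. The size of $S$ is bounded, and its labels are nonzero. A site outside $S$ has at most $J=k/b+(D+1)b$ visits. For large $b$, we have $J\le\delta\log p$.

Fix the labels of $S$ and condition on their matrices. Bound $1_{\Omega_0}$ by the indicator that the conditions defining $\Omega_0$ hold for these matrices.

Call a maximal subword in $S$ a *run*. Deleting the runs leaves $R$ words, of total length $k^\circ$, and there are at most $R+1$ runs. Expand the product along each run in at most $\kappa$ singular terms. Proposition 4(b), with $C_*=\kappa C_1$, bounds the conditional expected norm of the sum over the remaining labels by
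$$C_1^{-R}(2k)^CC^J\rho^{k^\circ}\prod_{\text{runs}}\|A_{\text{run}}\| .$$

Split the runs at block boundaries, into at most $R+1+k/b$ pieces. Keep two copies of each repeated word. Bound the other pieces by $C_1\rho^{\text{length}}$, or by $\eta\rho^b$ if they are tangled blocks. All but at most $2D$ tangled blocks are bounded in this second way. Thus
$$\prod_{\text{runs}}\|A_{\text{run}}\|\le C'C_1^{R+k/b}\rho^{k-k^\circ}\eta^\omega\prod_{\gamma\text{ repeated}}\|A_\gamma\|^2 .$$
Now sum over the free labels of $S$ and integrate, applying Lemma 5(c) to the repeated words one after another. We obtain
$$E[1_{\Omega_0}|X_w|]\le C'k^CC^{k/b}\rho^k\eta^{\omega},$$
where $C$ does not depend on $b$.

It remains to sum $\eta^\omega$ over the patterns on one skeleton, block by block. Given the preceding letter, the tangled blocks have total weight at most $(2\nu_0)^b\eta=1$.

A string of distinct letters involves a choice only at its start, at irregular sites and at exits from chains. So there are at most $(2\nu_0)^{2\nu_0+2}$ such strings of a given length. By Lemma 5(b), at most $b^3(2\nu_0)^{4\nu_0+4}$ blocks are not tangled.

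The total contribution is therefore at most
$$C'k^{C'}\rho^k\Big[C\big(1+b^3(2\nu_0)^{4\nu_0+4}\big)\Big]^{k/b}.$$
For $b$ large enough this is at most $C'\rho_1^k$. ■

### 3.6 Proof of Theorem 1

Take $\rho<\rho_1<\rho_2<\rho'$ and put $k_0=\lceil(K/3)\log p\rceil$. Choose $K$ such that
$$(n+1)^4p^4(\rho_1/\rho_2)^{k_0}\le1 .$$
We have $\|\mathcal N^k\|\le(n+1)\sum_{i,j}\|G_k^{ij}\|$. Proposition 6 therefore gives
$$E[1_{\Omega_0}\|\mathcal N^k\|]\le C'(n+1)^3p^2\rho_1^k .$$

Let $\Omega$ be the part of $\Omega_0$ on which $\|\mathcal N^k\|\le\rho_2^k/(n+1)$ for $k_0\le k<2k_0$. By Markov's inequality, $\Omega$ has the required probability.

On $\Omega$, this bound extends to all $k\ge k_0$ by submultiplicativity. Hence $I-t\mathcal N$ is invertible for $|t|\le1/\rho'$, and $\|G_{k+1}\|\le\kappa\rho_2^k$ for $k\ge k_0$.

Summing (1) with Proposition 6 gives the second estimate. For the first, the terms with $k\le\delta\log p$ contribute at most $C'p^{-c}$. The others contribute at most $C'(\rho_2/\rho')^{\delta\log p}$. ■

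### 3.7 Estimation of the eigenvalues and eigenvectors of $B$

Let $N$ be the *non-backtracking matrix* of the sample, whose block $(i,j)$ is $1_{i\ne j}A_j$ for $1\le i,j\le n$. As in (2),
$$\det(I-tN)=\det\Big(I-\sum_itA_i(I+tA_i)^{-1}\Big)\prod_i\det(I+tA_i).\tag{10}$$
For each $t$, the sum on the right can be accumulated as the observations arrive.

**Theorem 7** *Assume H1–H4, and suppose that $B$ has bounded rank. Let $\rho'>\rho$ be such that the moduli of the eigenvalues of $B$ stay away from $\rho'$.*

*(a) W.h.p., $N$ and $B$ have the same number of eigenvalues of modulus greater than $\rho'$, counted with multiplicity. These can be paired at distance at most $p^{-c'}$, for some $c'>0$.*

*(b) Let $\mu$ be such an eigenvalue of $B$, simple and at a distance bounded below from the others, with unit eigenvector $u$. Let $(\xi_i)$ be the corresponding eigenvector of $N$, and put $\hat u=\sum A_i\xi_i$. Then $|u^*\hat u|/|\hat u|$ is bounded away from zero in probability.*

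**Proof.** (a) Write $B=B_1B_2'$, where the columns of $B_1$ form an orthonormal basis of the range of $B$. Apply Theorem 1 with a radius $\rho''\in(\rho,\rho')$. By (2), (10) and analytic continuation, on $\Omega$ we have
$$\det(I-tN)=\det(I-t\mathcal N)\,\det\big(I-tB_2'G(t)B_1\big),\qquad |t|\le1/\rho''.$$
The first factor does not vanish. In the second, $B_2'G(t)B_1=B_2'B_1+O(p^{-c'})$ uniformly in $t$, w.h.p. The matrix $B_2'B_1$ has bounded size and norm, and the same nonzero eigenvalues as $B$. Rouché's theorem proves (a), with a smaller $c'$.

(b) Let $1/t$ be the eigenvalue of $N$ paired with $\mu$. Then $(I+tA_i)\xi_i=t\hat u$. Put $\xi=(t\hat u,\xi_1,\dots,\xi_n)$. We have
$$\mathbf a\xi=\hat u-tB\hat u,\qquad(I-t\mathcal N)\xi=t^2\mathbf 1B\hat u .$$
Thus $B\hat u\ne0$, and (1) gives $\hat u=tG(t)B\hat u$.

It follows that $B_2'\hat u$ is an eigenvector of $B_2'G(t)B_1$ for the eigenvalue $1/t$. Since $\mu$ is simple and isolated, we can normalize $\hat u$ so that $tB\hat u=u+o(1)$, with the error in the range of $B$. Apply Theorem 1 to a basis of this range. We find that $u^*\hat u\to1$ in probability and that $|\hat u|$ is bounded in probability. ■

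When $A$ is the adjacency matrix of one random edge, $N$ reduces to the usual non-backtracking matrix of a random graph. For block models, $\sqrt{\operatorname{spr}(T)}$ is then the Kesten-Stigum threshold. With two symmetric communities, reconstruction is impossible below this threshold (Mossel, Neeman and Sly, 2015). We do not claim that the radius is optimal for every law.

## 4 Approximation of general factors

### 4.1 Known mean and metric

Let $A$ have blocks $1_{k\ne l}X^k(X^l)'/n$, so that $B=\Delta$.

**Corollary 8** *Suppose that $\Delta$ has bounded rank, $n\le p^\kappa$ and $|X|^2\le\kappa n$ almost surely. Suppose also that*
$$E[(x'X^k)^2(y'X^l)^2]\le\kappa\qquad(k\ne l).$$
*Then Theorem 7 applies to the eigenvalues $\lambda_l-1$ and the vectors $M^{-1/2}\theta_l$, for every $\rho$ satisfying H3 and H4. If $q=2$ and $|X^k|^2\le a_kn$ almost surely, with $a_1a_2<1$, one can take $\rho=(a_1a_2)^{1/4}$.*

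**Proof.** We have $I+\Delta=M^{1/2}\Sigma M^{1/2}$. The unit eigenvector associated with $\theta_l$ is therefore $u_l=M^{-1/2}\theta_l$; the correspondence of Section 2 is to be read as $\theta_l=M^{1/2}u_l$.

Since $p=E|X|^2\le\kappa n$, H1 and H2 hold with a larger constant. For $q=2$, the matrix $Y=\mathrm{diag}(a_1^{-1/2}I,a_2^{-1/2}I)$ satisfies $T(Y)\preceq\sqrt{a_1a_2}\,Y$. As $T$ is a positive map, this gives H3. Finally $\|A\|\le\sqrt{a_1a_2}\le\rho$, which gives H4. ■

The moment condition involves only pairs of different sets. It holds for categorical variables whose joint probabilities are at most a constant times the product of their margins.

### 4.2 Extreme eigenvalues of the estimated metric

Suppose that $A$ is symmetric, that $t$ is real with $|t|<1/\rho$, and that $I+tA\succ0$ almost surely. By Theorem 1, w.h.p. $H$ is continuous, symmetric and invertible on the segment from $0$ to $t$. Since $H(0)=I$,
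$$H(t)\succ0\quad\text{w.h.p.}\tag{11}$$

**Corollary 9** *Let $Y_1,\dots,Y_n$ be independent copies of $Y\in\mathbb R^p$. Suppose that $\|E[YY']-I\|\to0$, that $E(x'Y)^4\le\kappa$ for all $x$, and that $|Y|^2/n\to\alpha\in(0,1)$ in $L^\infty$. Then, for every $\varepsilon>0$, the eigenvalues of $\frac1n\sum Y_iY_i'$ lie w.h.p. in*
$$[(1-\sqrt\alpha)^2-\varepsilon,\ (1+\sqrt\alpha)^2+\varepsilon].$$

**Proof.** Take $A=YY'/n$. Then $T(I)=\alpha I+o(1)$ and $\|A\|\to\alpha<\sqrt\alpha$. So H1–H4 hold with $\rho=\sqrt\alpha$. For $|t|<1/\sqrt\alpha$, (11) reads
$$(1+t+o(1))I-\frac1n\sum_i\frac{t}{1+t\alpha+o(1)}\,Y_iY_i'\succ0 .$$
Let $t$ approach $\pm1/\sqrt\alpha$. ■

These are the edges of Bai and Yin (1993). Chafaï and Tikhomirov (2018) obtain them under a concentration hypothesis on all projections of $Y$ of large rank.

### 4.3 Convergence of the sample analysis

We now consider the ordinary sample gCCA, in which the mean and the metric are estimated from the same $n$ observations. Suppose:

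(H1') *$m_k/n\to\alpha_k\in(0,1)$ with $\sum\alpha_k<q-1$, and $\Delta$ has bounded rank.*

(H2') *For some $\eta>0$, $E|x'X^k|^{4+\eta}\le\kappa$ for all $x$ and $k$.*

(H3') *$nP\big(\big||X^k|^2/m_k-1\big|>\varepsilon\big)\to0$ for all $\varepsilon>0$ and $k$.*

For $z>0$, let $\tau_k=\tau_k(z)$ be the solution in $(0,(1-\alpha_k)/\alpha_k)$ of
$$z=(1+1/\tau_k)\,e_k,\qquad e_k=1-\alpha_k-\alpha_k\tau_k .$$
It decreases with $z$. Put
$$\Lambda(z)=z+\sum_k\alpha_k(1+\tau_k),\qquad\text{so that}\qquad\frac{d\Lambda}{dz}=1-\sum_k\frac{\alpha_k\tau_k^2}{1-\alpha_k+\alpha_k\tau_k^2}.$$
The function $\Lambda$ is strictly convex and $\Lambda(0+)=q$. By H1', it reaches a minimum $\lambda_+<q$ at some $z_*>0$. Let $\Delta_z$ be the matrix with blocks $\sqrt{\tau_k\tau_l}\,\Delta^{kl}$.

**Theorem 10** *Assume H1', H2', H3'.*

*(a) Let $z>z_*$ with $\Lambda(z)<q$, and suppose that the eigenvalues of $\Delta_z$ stay away from $1$. Then, w.h.p., the number of $\hat\lambda_l$ greater than $\Lambda(z)$ equals the number of eigenvalues of $\Delta_z$ greater than $1$.*

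*(b) Suppose moreover that all the $\alpha_k$ equal $\alpha$, and that $\lambda_l\to1+\mu$ for a fixed $l$. Put $\mu_*=\sqrt{(q-1)\alpha/(1-\alpha)}$. If $\mu\le\mu_*$, then*
$$\hat\lambda_l\le\lambda_++o_P(1),\qquad\lambda_+=\big(\sqrt{1-\alpha}+\sqrt{(q-1)\alpha}\big)^2 .$$
*If $\mu>\mu_*$, then in probability*
$$\hat\lambda_l\to(1+\mu)\Big(1-\alpha+\frac{(q-1)\alpha}{\mu}\Big).$$
*If $\mu_*<\mu<q-1$ and $\lambda_l$ is simple and stays away from the other eigenvalues, then in probability*
$$(\theta_l'M^{-1}\hat\theta_l)^2\to\frac{(1-\alpha)\mu^2-(q-1)\alpha}{\big((1-\alpha)\mu-\alpha\big)\big((1-\alpha)\mu+(q-1)\alpha\big)} .$$

**Proof.** *Step 1: reductions.* The analysis is invariant under affine changes within each set, so we work with $X$. Matrix errors $o(1)$ are in operator norm.

As in the regressions of Monnez (2008), append a constant component $1$ to each $X^k$. Let $U$ be the $(q,q)$ matrix of ones. The second moment matrix of the extended vector is $I+\tilde\Delta$, with $\tilde\Delta=\Delta\oplus(U-I)$. Let $\hat S$ be its uncentred sample version, and $\hat D$ the block diagonal part of $\hat S$.

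Subtracting the sample means is a linear change within each extended set. It shows that the eigenvalues of $\hat D^{-1}\hat S$ are the $\hat\lambda_l$ together with those of $U$, which are $q$ and $0$.

Define $\tilde\Delta_z$ from $\tilde\Delta$ as above. We have
$$q-\Lambda(z)=z\Big(\sum_k\frac{\tau_k}{1+\tau_k}-1\Big)>0 .$$
Hence the added block of $\tilde\Delta_z$ has exactly one eigenvalue greater than $1$, and none equal to $1$. Both counts in (a) are thus increased by one, and it suffices to treat the extended vector.

By H3', there is a sequence $\varepsilon_n\to0$ such that w.h.p. all observations satisfy $||X^k|^2/n-\alpha_k|\le\varepsilon_n$ for every $k$. Condition each observation on this event. By H2', this changes the second moment matrix by $o(1)$. By Corollary 9, $\hat D$ and $\hat D^{-1}$ are bounded w.h.p.

*Step 2: choice of $A$.* Let $\mathbf X$ be the block diagonal matrix with $q$ columns whose blocks are the extended $X^k$. Put
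$$v=(\sqrt{\tau_k})_k,\qquad W=vv'-\mathrm{diag}(1+\tau_k),\qquad A=\frac1n\mathbf XW\mathbf X' .$$
Then $I+B=\tilde\Delta_z+o(1)$, and H1 and H2 hold.

By H2' and Markov's inequality,
$$n^2P\big(|(X_1^k)'X_2^k|>\varepsilon n\big)=O(n^{-\eta/2}).$$
So H4 holds with $b_0=2$ for every $\rho>0$.

To verify H3, let $Q$ be the $(q,q)$ matrix with entries $W_{kl}^2\alpha_l$. For $a\in\mathbb R^q$, the map $T$ sends $\mathrm{diag}(a_kI)$ to $\mathrm{diag}((Qa)_kI)$, plus a bounded matrix of bounded rank, plus $o(1)$. By H2, $T$ is bounded for the operator norm and sends bounded matrices of bounded rank to $o(1)$. Since $T$ is a positive map, for each fixed $m$ we get
$$\operatorname{spr}(T)^{m+1}\le\|T^{m+1}(I)\|\le C\|Q^m\|+o(1).$$

For $a_k=\tau_k/(1-\alpha_k+\alpha_k\tau_k^2)$, we have
$$a_k-(Qa)_k=\tau_k\,\frac{d\Lambda}{dz}>0 .$$
Thus $\operatorname{spr}(Q)<1$, and H3 holds for some $\rho<1$.

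*Step 3: counting eigenvalues.* Put $\boldsymbol\alpha=\mathrm{diag}(\alpha_k)$. The Sherman-Morrison formula gives
$$-W(I+\boldsymbol\alpha W)^{-1}=\Gamma^{1/2}(\Lambda I-U)\Gamma^{1/2},\qquad\Gamma=\mathrm{diag}\Big(\frac{1+\tau_k}{e_k\Lambda}\Big).$$
Letting $\Gamma$ act by blocks, we obtain
$$H(1)=\tilde\Delta_z+\Gamma^{1/2}(\Lambda\hat D-\hat S)\Gamma^{1/2}+o_P(1).\tag{12}$$

Since $e_k>0$, we have $I+A\succ0$. So $H(1)\succ0$ w.h.p. by (11). By Theorem 1, the compression of $H(1)^{-1}$ to the range of $\tilde\Delta_z$ tends to the identity.

Let $j$ be the number of eigenvalues of $\tilde\Delta_z$ greater than $1$. It follows that $H(1)-\tilde\Delta_z$ has exactly $j$ negative eigenvalues, w.h.p. By (12) and the bound on $\hat D^{-1}$, the $j$th eigenvalue of $\hat D^{-1}\hat S$ is at least $\Lambda(z)-o_P(1)$. Likewise the next one is at most $\Lambda(z)+o_P(1)$.

Apply this at two points close to $z$, one on each side. Since $\Lambda$ is strictly increasing there, (a) follows.

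*Step 4: equal sizes.* Now $\Delta_z=\tau\Delta$ and
$$\Lambda=(1+1/\tau)\big(1-\alpha+(q-1)\alpha\tau\big).$$
The conditions $z>z_*$ and $\Lambda<q$ mean $\mu_*<1/\tau<q-1$. So (a) gives the assertions on $\hat\lambda_l$.

For the last assertion, let $u=M^{-1/2}\theta_l$, extended by zeros. Take $\tau$ close to $1/\mu$ but different from it. Then $(\Lambda\hat D-\hat S)^{-1}$ is bounded w.h.p. By (12), Theorem 1 and the Woodbury identity,
$$u'(\Lambda\hat D-\hat S)^{-1}u\to\frac{\tau}{(1-\alpha-\alpha\tau)(1-\alpha+(q-1)\alpha\tau)}\cdot\frac1{1-\tau\mu}.$$

On the other hand, the other sample eigenvalues stay away from $\hat\lambda_l$, and $u'\hat D^{-1}u$ is bounded. The spectral expansion therefore gives
$$(\Lambda-\hat\lambda_l)\,u'(\Lambda\hat D-\hat S)^{-1}u=(\theta_l'M^{-1}\hat\theta_l)^2+O(|\Lambda-\hat\lambda_l|).$$
Let $p\to\infty$ and then $\tau\to1/\mu$. At that point $d\Lambda/d\tau=(q-1)\alpha-(1-\alpha)\mu^2$, which gives the stated limit. ■

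## References

Bai, Z.D., Yin, Y.Q., 1993. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, pp. 1275-1294.

Bao, Z., Hu, J., Pan, G., Zhou, W., 2019. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. Ann. Statist. 47, pp. 612-640.

Bao, Z., Hu, J., Xu, X., Zhang, X., 2022. Spectral statistics of sample block correlation matrices. arXiv:2207.06107.

Bordenave, C., 2020. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. Éc. Norm. Supér. 53, pp. 1393-1439.

Bordenave, C., Lelarge, M., Massoulié, L., 2018. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. Ann. Probab. 46, pp. 1-71.

Brailovskaya, T., van Handel, R., 2024. Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. 34, pp. 1734-1838.

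Bykhovskaya, A., Gorin, V., 2023. High-dimensional canonical correlation analysis. arXiv:2306.16393.

Carroll, J.D., 1968. A generalization of canonical correlation analysis to three or more sets of variables. Proc. 76th Convention Amer. Psych. Assoc., pp. 227-228.

Chafaï, D., Tikhomirov, K., 2018. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields 170, pp. 847-889.

Du, H., Hu, H., Lepsveridze, S., 2026. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Friedman, J., 2008. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195, n° 910.

Krasulina, T.P., 1970. Method of stochastic approximation in the determination of the largest eigenvalue of the mathematical expectation of random matrices. Automation and Remote Control 2, pp. 215-221.

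Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborová, L., Zhang, P., 2013. Spectral redemption in clustering sparse networks. Proc. Natl. Acad. Sci. USA 110, pp. 20935-20940.

Ma, Z., Yang, F., 2023. Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. Bernoulli 29, pp. 1905-1932.

Mingo, J.A., Speicher, R., 2012. Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal. 262, pp. 2272-2288.

Monnez, J.M., 2008. Stochastic approximation of the factors of a generalized canonical correlation analysis. Statist. Probab. Lett. 78, pp. 2210-2216.

Mossel, E., Neeman, J., Sly, A., 2015. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields 162, pp. 431-461.

Stephan, L., Massoulié, L., 2022. Non-backtracking spectra of weighted inhomogeneous random graphs. Math. Stat. Learn. 5, pp. 201-271.

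Stephan, L., Zhu, Y., 2022. Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.

**Correction to Section 2.** The eigenvectors of $\Delta$ are misprinted there as $M^{1/2}\theta_l$. They are the $M^{-1/2}\theta_l$, as used in all statements and proofs.
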